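# From Disjoint Boxes to Model Count Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short counting proof of the correctness theorem for `SampleCount`, the model counter of Gomes, Hoffmann, Sabharwal, and Selman. With $t$ iterations, slack $\alpha$, and fresh fair coins for its random restrictions, the algorithm over-estimates with probability at most $2^{-\alpha t}$, whatever sampler guides it. We assign disjoint sets of $t$-tuples of models to its possible runs and observe that each erroneous run takes up a disproportionately large set. The proof computes no expectation, invokes no tail inequality, and does not need the iterations to be independent.

## 1 Introduction

Many questions in probabilistic reasoning reduce to counting the models of a Boolean formula. Exact counts are often out of reach even when local search finds individual models quickly. Can models found in this way, with an unknown bias, help us make a reliable statement about the total?

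Gomes *et al.* [2007] showed that they can. Their algorithm, `SampleCount`, lets samples suggest how to split the solution space and lets a coin decide which side to keep. Their main theorem states that the output is a valid lower bound with probability at least $1-2^{-\alpha t}$, regardless of the number and quality of the samples. Here $t$ is the number of iterations and $\alpha>0$ is a slack parameter.

The point of this paper is that the whole guarantee, including the exponent $t$, follows from one fact: *different runs of the algorithm leave disjoint sets of tuples of models*. The resulting proof has a single displayed calculation. It covers the full algorithm, with adaptive splits, variable equivalences, unit propagation, and adaptive stopping. As in the original algorithm, the coins must be fair and fresh. The sampler is arbitrary and may remember earlier iterations. The proof also avoids a conditioning step in the published argument that fails when the number of splits is random (Section 4).

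### 1.1 Main Idea

We first recall the existing route to the theorem and then explain what replaces it.

**(a) Unbiased Estimates [Knuth, 1975].** Follow a random path down a search tree and divide the value at the leaf by the probability of reaching it. The mean of the result is the sum of all leaf values, as one checks by induction or by summing over the leaves. Apart from the slack factor, an iteration of `SampleCount` is an estimator of this kind.

**(b) From Estimates to Bounds [Gomes *et al.*, 2007].** The established analysis has three stages. One computes the mean of an iteration, applies Markov's inequality, and uses independence to combine the iterations. Gogate *et al.* [2007, Theorem 1] give a concise version for importance sampling, and Kroc *et al.* [2008] and Lai *et al.* [2023] also derive lower bounds from unbiased estimates. This analysis, with (a) as its first stage, is the simplest earlier proof we know.

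**(c) Disjoint Boxes.** We consider an entire run at once. If the formula has $M$ models, there are $M^t$ tuples of $t$ models. A run keeps those tuples whose $i$-th entry survives iteration $i$, for every $i$. No tuple is kept by two different runs. If a run over-estimates, its share of the tuples is more than $2^{\alpha t}$ times its probability. The shares add up to at most 1, and the theorem follows.

Comparing probabilities with shares that sum to at most 1 is an old idea in data compression. It underlies Barron's lemma [Barron, 1985] and the competitive optimality of the Shannon code, and assigning disjoint sets to the leaves of a tree is the usual proof of Kraft's inequality [Cover and Thomas, 2006, Chapter 5]. Morin *et al.* [2017] survey such arguments as substitutes for probabilistic calculations. Our contribution is to apply the idea to tuples of surviving models, so that one comparison replaces all three stages of (b). None of these results is assumed below.

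## 2 Preliminaries

Let $F$ be a CNF formula on $n$ variables, let $\Omega\subseteq\{0,1\}^n$ be its set of models, and let $M=|\Omega|$. A *test* $q$ is either a variable $u$ or the exclusive-or $v\oplus w$ of two distinct variables.

To *impose* $q=r$ for a bit $r$, we substitute $r$ for $u$, or the literal $v\oplus r$ for $w$, and then run unit propagation. Each substitution or propagation eliminates a variable whose value is determined by the remaining ones. Hence, as Gomes *et al.* also note, the models of the reduced formula correspond one-to-one to the models of $F$ that satisfy all equations imposed so far. Models of a reduced formula are always counted over all variables not yet eliminated.

## 3 Model Counting by Random Splitting

Algorithm 1 restates `SampleCount` in this notation. A test is more *balanced* the more evenly it divides the samples. Ties between a variable and a pair go to the variable, and other ties are broken randomly. The proof will not use this selection rule. The criterion for calling a formula *easy* is also arbitrary, except that a formula with no variables is easy.

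```
Parameters: integers t ≥ 1 and z; real α > 0
Input:      a CNF formula F on n variables

for i = 1, ..., t:
    G ← F;  s_i ← 0
    while G is not easy:
        obtain up to z models of G from the sampler
        q ← a most balanced test on the variables of G
        toss a fresh fair coin r and impose q = r on G
        s_i ← s_i + 1
    c_i ← 2^(s_i − α) · (exact number of models of G)
return min(2^n, c_1, ..., c_t)
```

**Algorithm 1:** `SampleCount` [Gomes *et al.*, 2007].

Let $A_i\subseteq\Omega$ be the set of models that satisfy the equations imposed in iteration $i$. By Section 2,
$$c_i=2^{s_i-\alpha}|A_i|.$$

We call all randomness other than the coins $r$ the *seed*. It accounts for sampling, tie-breaking, and timeouts. That the coins are *fresh* means that they are independent of each other and of the seed, and that each action of the algorithm depends only on the seed and the coins already tossed. It suffices to bound the error probability for each fixed seed.

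Once the seed is fixed, a *run* is a complete execution of all $t$ iterations. It is specified by its $s_1+\dots+s_t$ coin tosses, so it has probability $\prod_i 2^{-s_i}$. Every toss eliminates a variable, so $s_i\le n$ and there are finitely many runs.

### 3.1 Correctness Analysis by Disjoint Boxes

**Theorem 1** (Gomes *et al.*, 2007)**.** *For every formula $F$, all parameters $(t,z,\alpha)$, and every sampler, Algorithm 1 with fresh fair coins returns a value at most $M$ with probability at least $1-2^{-\alpha t}$.*

*Proof.* If $M=0$, the output is 0. Otherwise, fix the seed and give each run the *box* $B=A_1\times\dots\times A_t\subseteq\Omega^t$.

Different runs have disjoint boxes. Indeed, two runs are identical until the first coin on which they differ. They toss this coin in the same iteration $i$ and for the same test $q$, so $q=0$ throughout one run's $A_i$ and $q=1$ throughout the other's.

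A run that returns more than $M$ has $2^{s_i-\alpha}|A_i|>M$ for every $i$. Its probability is therefore
$$\prod_{i=1}^t 2^{-s_i}\;<\;\prod_{i=1}^t \frac{2^{-\alpha}|A_i|}{M}\;=\;2^{-\alpha t}\,\frac{|B|}{M^t}.$$
Disjoint subsets of $\Omega^t$ have total size at most $M^t$, so these probabilities add up to at most $2^{-\alpha t}$. □

The proof shows why a bad sampler cannot harm correctness. The sampler influences where the space is cut, but it cannot make the two sides of a cut overlap. This remains true if it reuses samples or adapts to earlier counts, in which case the iterations need not be independent.

Note also that the calculation needs only $c_1\cdots c_t>M^t$. The same guarantee therefore holds for the geometric mean of the counts, which is at least their minimum. For independent importance samples, Gogate *et al.* [2007, Section 3.3] obtained such product bounds from a martingale inequality.

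## 4 Two Examples

The proof of Theorem 1 is complete. This section compares it with the published argument and checks how sharp the bound is. In both examples, a formula is easy when at most one variable remains.

Our first example concerns adaptive stopping. The proof of Gomes *et al.* conditions on the number $s$ of splits in an iteration. It asserts that each model then survives with probability $2^{-s}$, and concludes that the conditional mean of the count is $2^{-\alpha}M$. However, $s$ can reveal the coins. Take
$$F=(x_1\vee x_2)\wedge(x_1\vee x_3)\wedge(x_2\vee x_3),\qquad M=4,$$
and let the first samples be $011$ and $111$, so that the first test is $x_1$. Setting $x_1=0$ forces both other variables and ends the iteration. Setting $x_1=1$ leaves $x_2\vee x_3$ and requires another split. Given $s=1$, the model $011$ thus survives with probability 1 rather than $1/2$, and the count is $2\cdot2^{-\alpha}$ rather than $4\cdot2^{-\alpha}$.

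The unconditional mean is still $2^{-\alpha}M$, so Knuth's argument repairs this step. Our proof never conditions on $s$.

For the second example, take
$$F=(x\vee y)\wedge(x\vee\neg y)\wedge(\neg x\vee y),\qquad M=1,$$
with $0<\alpha<1$. All tests are equally unbalanced, so each iteration fixes a variable and stops. Its count is $2^{1-\alpha}>1$ if the coin shows 1, and 0 otherwise. The error probability is exactly $2^{-t}$, and its ratio to $2^{-\alpha t}$ tends to 1 as $\alpha\to1$. Hence the error bound of Theorem 1 cannot be multiplied by any absolute constant smaller than 1.

## 5 Extending the Proof to Buckets

Gomes *et al.* also propose running $bt$ iterations, dividing them into $t$ fixed buckets of size $b$, and returning the smallest of the bucket averages $a_1,\dots,a_t$ of the counts. They state without proof that the guarantee is unchanged. Disjoint boxes prove this as well.

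**Theorem 2.** *With fresh fair coins, any sampler, and $t$ buckets of size $b\ge1$ fixed in advance, $\min_k a_k\le M$ with probability at least $1-2^{-\alpha t}$.*

*Proof.* Again assume $M>0$ and fix the seed. Write $p=\prod_{i=1}^{bt}2^{-s_i}$ for the probability of a run.

Let $J$ contain one iteration from each bucket. Give each run a box with $bt$ sides. For $i\in J$, side $i$ is $A_i\subseteq\Omega$. For $i\notin J$, it is the set of strings in $\{0,1\}^n$ that begin with the $s_i$ coins of iteration $i$. The fraction of the product space occupied by this box is
$$\prod_{i\in J}\frac{|A_i|}{M}\prod_{i\notin J}2^{-s_i}\;=\;2^{\alpha t}\,p\prod_{i\in J}\frac{c_i}{M}.$$
Two runs have disjoint sides in the iteration where their coins first differ, so these fractions sum to at most 1. Averaging this inequality over the $b^t$ choices of $J$ gives
$$2^{\alpha t}\sum_{\text{runs}}p\prod_{k=1}^t\frac{a_k}{M}\;\le\;1.$$
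All terms are nonnegative, and the product exceeds 1 in every run with $\min_k a_k>M$. Such runs therefore have total probability at most $2^{-\alpha t}$. □

## 6 Conclusion

The guarantee for `SampleCount` is a packing bound. Runs occupy disjoint boxes of models, and an erroneous run occupies a share of the space more than $2^{\alpha t}$ times its probability. Given fresh fair coins and exact residual counts, this proves the theorem for every sampler and stopping rule, and for all iterations at once.
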